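# THE OPTIMUM RELAXATION PARAMETER FOR PROJECTED S.O.R. ON FINE MESHES: PLANE OBSTACLE PROBLEMS WITH A SMOOTH FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected S.O.R. is applied, in red–black order, to the five-point discretization of a nondegenerate obstacle problem on a square, with smooth data and a smooth interior free boundary. Let $\lambda$ be the first Dirichlet eigenvalue of the non-coincidence set. For starting vectors of bounded energy, we find the worst-case number of sweeps needed to reduce the $L^2$ error to $\delta$, asymptotically as first $h\to0$ and then $\delta\to0$. This number is least for $\omega=2-\sqrt{2\lambda}\,h+o(h)$, and is then asymptotic to $\log(1/\delta)/(\sqrt{2\lambda}\,h)$. Neither identification of the active constraints nor discrete strict complementarity is required.

## 1. INTRODUCTION

Let $\Omega$ be the open unit square, let $f\in C^\infty(\overline\Omega)$, and let $u\in C^1(\overline\Omega)$ solve the obstacle problem

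$$u\ge0,\qquad -\Delta u\ge f,\qquad -\Delta u=f\ \text{ where } u>0. \tag{1.1}$$

Put $\Lambda=\{u=0\}$ and $\Omega_+=\Omega\setminus\Lambda$. Let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega_+$. The following is assumed throughout.

**Hypothesis H.** $\Lambda$ is a nonempty compact subset of $\Omega$ and is the closure of an open set with $C^\infty$ boundary $\Gamma$. Moreover, $f<0$ on $\Lambda$ and $u\in C^\infty(\overline{\Omega}_+)$.

An example is $f=-1$, with $\Lambda$ a disc and $u$ radial. A smooth nonzero obstacle is reduced to (1.1) by subtraction.

Let $h=1/N$. Let $A$ be the matrix of the five-point operator $-\Delta_h$ on the interior nodes, and let $b$ contain $f$ and the boundary values of $u$. The discrete form of (1.1) is:

**Problem 1.** Find vectors $x$ and $y$ such that

$$Ax-y=b,\qquad x^Ty=0,\qquad x\ge0,\quad y\ge0. \tag{1.2}$$

Cryer [5] proved that projected S.O.R. converges to $x$ for $0<\omega<2$, and asked which $\omega$ is best. He showed that if $x_i+y_i>0$ for all $i$, the iteration eventually becomes linear S.O.R. for the submatrix $A(X)$, where $X=\{i:x_i>0\}$. The asymptotically best parameter is then Young's parameter $\omega_b(A(X))$.

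For large finite-difference problems this answer has two limitations:

(i) It describes the limit $k\to\infty$ for one matrix. The length of the nonlinear phase is not controlled as $h\to0$, so the computation may be stopped before the theory applies.

(ii) Strict complementarity depends on how the mesh happens to meet $\Gamma$. Without it, [5] gives only a conjecture for $\omega>1$.

We take the limits in the opposite order. Write

$$\tau=h/\sqrt2,\qquad \omega=\frac2{1+\alpha\tau},\qquad \gamma(a)=a-\sqrt{\max(a^2-\lambda,0)}, \tag{1.3}$$

and suppose that $\alpha=\alpha(h)\to a\in(0,\infty)$. For the red–black ordering, starting vectors of bounded energy and any $0<\gamma<\gamma(a)$, we prove in the discrete $L^2$ norm that

$$\|x^{(k)}-x\|\le C\big(e^{-\sqrt2\,\gamma hk}+h\big)\qquad(k\ge0), \tag{1.4}$$

with $C$ independent of $k$ and of small $h$. The estimate is false for every $\gamma>\gamma(a)$. Thus the nonlinear iteration has the same exponent as linear S.O.R. on the unknown domain $\Omega_+$.

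Garabedian [6] interpreted linear S.O.R. as a damped wave equation, and our argument starts from that idea. The closest nonlinear analysis known to us is that of Calder and Yezzi [4], who solve obstacle problems by damped wave equations. They prove a mesh-free exponential rate for smooth energies, but find the best damping only for linear problems, and propose linearization otherwise. For a fixed matrix, Luo and Tseng [8] prove linear convergence and Bilenne [2] studies asymptotic rates. Recent global contraction estimates for constrained relaxation are given in [7, 12]. We know of no earlier determination of the exact mesh-independent exponent of projected S.O.R.

The difficulty is that the energy contains a term linear in the error. Because of this term, the energy argument of Section 3 gives only the exponent $\min(\gamma(a),2a/3)$, which misses the optimum. In Section 4 we use a balance of momentum to show that the obstacle acts on the modes of $\Omega_+$ with a force bounded by the energy itself, rather than by its square root. This yields (1.4) in Section 5. The optimum parameter is found in Section 6.

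## 2. THE DISCRETE PROBLEM AND THE ALGORITHM

Mesh functions are defined on the interior nodes and extended by zero. We write

$$\langle v,w\rangle=h^2\sum v_iw_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_{1,S}=h^2\sum_{i\in S}|v_i|,\qquad W(v)=\tfrac12\langle-\Delta_hv,v\rangle .$$

Let $B$ be the average over the four neighbours. Then $B$ is symmetric, $\|B\|\le1$, and $\Delta_h=2\tau^{-2}(B-I)$. When applied to $u$ or to an iterate, $B$ and $\Delta_h$ use the boundary values of $u$.

Let $\bar v$ be the piecewise linear interpolant of $v$ on the usual right triangles. Then $\int|\nabla\bar v|^2=2W(v)$. The norms $\|\bar v\|_{L^2}$ and $\|v\|$ are uniformly equivalent and differ by $O(hW(v)^{1/2})$. Also $\|v\|^2\le 2W(v)$.

Fix $M>0$. A starting vector is *admissible* if $x^{(0)}\ge0$ and $W(x^{(0)}-x)\le M$. The positive constants $c,C$ do not depend on $h$, on the iteration index or on the admissible starting vector. We always take $h$ sufficiently small.

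Let $s$ be the signed distance to $\Gamma$, positive in $\Omega_+$, and let $\Sigma$ be the set of nodes with $|s|\le3h$. Put

$$r=-\Delta_hu-f,\qquad r_0=-f\,1_\Lambda .$$

Hypothesis H implies that $u\in C^{1,1}$, that $u=O(h^2)$ on $\Sigma$, and that

$$|r-r_0|\le C1_\Sigma+Ch^2. \tag{2.1}$$

For $z\ge0$ and $v=z-u$ define

$$E(v)=W(v)+\langle r,v\rangle,\qquad \mathcal E(v)=W(v)+\|v\|_{1,\Lambda}+h^2 .$$

Up to an additive constant, $E(v)$ equals $h^2(\frac12z^TAz-b^Tz)$, which is minimized over $z\ge0$ by $x$.

**Lemma 2.1.** *For such $v$,*

$$\|v\|_{1,\Lambda\cup\Sigma}+\langle|r|,|v|\rangle\le C\mathcal E(v),\qquad c\,\mathcal E(v)\le E(v)+Ch^2. \tag{2.2}$$

*Furthermore, $W(x-u)\le Ch^2$.*

**Proof:** The trace theorem on the curves parallel to $\Gamma$ gives $\|v\|_{1,\Sigma}\le ChW(v)^{1/2}$. Since $v\ge0$ on $\Lambda$, (2.1) gives

$$\langle r,v\rangle\ge c\|v\|_{1,\Lambda}-ChW(v)^{1/2}. \tag{2.3}$$

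Both parts of (2.2) follow. The last assertion holds because $E(x-u)\le E(0)=0$. ∎

**Lemma 2.2.** *For each $\lambda'<\lambda$ there is $C'$ such that every mesh function satisfies*

$$\lambda'\|v\|^2\le2W(v)+C'\|v\|_{1,\Lambda}^2 .$$

*If $\lambda'\le1$, one may take $C'=0$.*

**Proof:** Otherwise there are $h_j\to0$ and $v_j$ with $\|v_j\|=1$, $2W(v_j)\le\lambda'$ and $\|v_j\|_{1,\Lambda}\to0$. A subsequence of $\bar v_j$ converges weakly in $H^1_0(\Omega)$ and strongly in $L^2$. The limit has norm one and vanishes on $\Lambda$, so it belongs to $H_0^1(\Omega_+)$. Its Dirichlet integral is at most $\lambda'$, which is impossible. ∎

Colour the nodes red and black as on a chessboard. Cryer's method is then as follows.

**Algorithm 1.** In each sweep, first at the red nodes and then at the black nodes, replace the current value $z_i$ by

$$\max\{0,\ (1-\omega)z_i+\omega(Bz+\tfrac12\tau^2f)_i\}. \tag{2.4}$$

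Let $z^n$ be the vector after $n$ half-sweeps, so that $x^{(k)}=z^{2k}$, and put $t_n=n\tau$. Let $1_n$ be the indicator of the red nodes for odd $n$ and of the black nodes for even $n$. Set

$$U^{-1}=1_{-1}z^0,\qquad U^n=1_nz^n\ \ (n\ge0),\qquad e^n=U^n-1_nu,$$

$$v^n=z^n-u=e^n+e^{n-1}.$$

By (1.3) and (2.4),

$$Le^n:=\frac{(1+\alpha\tau)e^{n+1}+(1-\alpha\tau)e^{n-1}-2Be^n}{\tau^2}=\mu^n-1_{n+1}r. \tag{2.5}$$

Here the reaction $\mu^n$ is supported on the colour $1_{n+1}$ and satisfies $\mu^n\ge0$ and $\mu^nU^{n+1}=0$.

We write $W^n,E^n,\mathcal E^n$ for the values of the three functionals at $v^n$. By Lemma 2.1, $\mathcal E^0\le C$. We also need

$$d^n=\frac{e^{n+1}-e^{n-1}}{2\tau},\qquad q^n=\frac{e^n-Be^{n-1}}\tau,\qquad \tilde q^n=\frac{Be^n-e^{n-1}}\tau,$$

$$S^n=\|e^n\|^2,\qquad P^n=\frac{S^n-\|Be^n\|^2}{\tau^2},\qquad I^n=\frac{S^n-S^{n-1}}\tau,\qquad J^n=\frac{I^{n+1}+I^n}2,$$

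$$p^n=\langle r,e^n\rangle,\qquad \mathcal D^n=\langle\mu^n,U^{n-1}\rangle .$$

Both $P^n$ and $\mathcal D^n$ are nonnegative. From $\tau^2W^n=S^n+S^{n-1}-2\langle Be^n,e^{n-1}\rangle$ we obtain

$$W^n=P^n+\|\tilde q^n\|^2=P^{n-1}+\|q^n\|^2,\qquad W^{n+1}+W^n\ge2P^n+2\|d^n\|^2, \tag{2.6}$$

$$I^n=2\langle\tilde q^n,Be^n\rangle+O(\tau W^n),\qquad J^n=2\langle d^n,Be^n\rangle+O(\tau (W^n+W^{n+1})). \tag{2.7}$$

**Lemma 2.3.** *The iterates satisfy*

$$E^{n+1}-E^n+4\alpha\tau\|d^n\|^2+\mathcal D^n=0, \tag{2.8}$$

$$\frac{I^{n+1}-I^n}\tau+2\alpha J^n+W^{n+1}+W^n-4\|d^n\|^2+p^{n+1}+p^{n-1}+2\langle\mu^n,u\rangle=\mathcal D^n. \tag{2.9}$$

*Consequently, with $C$ independent of $\alpha>0$,*

$$\sup_{n\ge m}\mathcal E^n+\sum_{n\ge m}\big(\mathcal D^n+\alpha\tau\|d^n\|^2\big)\le C\mathcal E^m. \tag{2.10}$$

**Proof:** Take the inner product of (2.5) with $e^{n+1}-e^{n-1}$ and with $e^{n+1}+e^{n-1}$, and use $\mu^nU^{n+1}=0$. This gives (2.8) and (2.9). Summing (2.8) and using (2.2) gives (2.10). ∎

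## 3. DECAY OF THE ENERGY

The Lyapunov function below is a discrete form of one used for the heavy ball equation by Aujol, Dossal and Rondepierre [1], where the factor $2/3$ also appears.

**Theorem 3.1.** *Let $\alpha\to a\in(0,\infty)$ and $0<\beta<\min(\gamma(a),2a/3)$. For admissible starting vectors,*

$$\mathcal E^n\le C\big(\mathcal E^0e^{-2\beta t_n}+h^2\big). \tag{3.1}$$

**Proof:** The conditions on $\beta$ allow us to choose $\lambda'$ so that, for small $h$,

$$2\beta^2<2\alpha\beta-\beta^2<\lambda'<\lambda .$$

With $C'$ as in Lemma 2.2, put $\epsilon^n=h^2+h\mathcal E^n+C'(\mathcal E^n)^2$. The function $w=e^n+Be^n$ satisfies

$$W(w)=P^n,\qquad \|w\|^2=2S^n-\tau^2P^n,\qquad \|w\|_{1,\Lambda}\le C\mathcal E^n.$$

Hence Lemma 2.2 gives

$$\lambda'S^n\le P^n+C\epsilon^n. \tag{3.2}$$

Define

$$V^n=E^n+2\beta I^n+\beta^2(S^n+S^{n-1})+\beta\tau(p^n-p^{n-1}).$$

By (2.6) and (2.7),

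$$V^n\ge P^n+\|\tilde q^n\|^2-4\beta\|\tilde q^n\|\sqrt{S^n}+2\beta^2S^n+\langle r,v^n\rangle-Ch\mathcal E^n .$$

Since $\lambda'>2\beta^2$, (3.2) shows that the sum of the first four terms is at least $cW^n-C\epsilon^n$. Using (2.3), we obtain

$$c\,\mathcal E^n-C\epsilon^n\le V^n\le C\mathcal E^n. \tag{3.3}$$

Next we substitute (2.8) and (2.9) into

$$Y^n=\frac{V^{n+1}-V^n}{\tau}+\beta(V^{n+1}+V^n).$$

The terms in $p$ cancel up to $O(h\mathcal E^n)$. The terms $-(\tau^{-1}-2\beta)\mathcal D^n$ and $-4\beta\langle\mu^n,u\rangle$ are nonpositive. What remains is

$$Y^n\le(8\beta-4\alpha)\|d^n\|^2-\beta(W^{n+1}+W^n)-2\beta(2\alpha-3\beta)J^n+4\beta^3S^n+Ch\mathcal E^n .$$

By (2.6), (2.7) and (3.2),

$$\begin{aligned}
Y^n&\le-2(2\alpha-3\beta)\big(\|d^n\|^2-2\beta\|d^n\|\sqrt{S^n}\big)-2\beta P^n+4\beta^3S^n+Ch\mathcal E^n\\
&\le-2\beta\big[P^n-(2\alpha\beta-\beta^2)S^n\big]+Ch\mathcal E^n\le C\epsilon^n .
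\end{aligned}$$

Since $(1-\beta\tau)/(1+\beta\tau)\le e^{-2\beta\tau}$, it follows from (3.3) that

$$\mathcal E^n\le C\Big(\mathcal E^0e^{-2\beta t_n}+\epsilon^n+\tau\sum_{l<n}e^{-2\beta(t_n-t_l)}\epsilon^l\Big). \tag{3.4}$$

First use (3.4) with $\beta$ so small that $C'=0$. As $\mathcal E^n$ is bounded, this gives

$$\mathcal E^n\le C(\mathcal E^0e^{-\kappa t_n}+h)$$

for some $\kappa>0$. Any bound of this form implies, for the original $\beta$, that $\epsilon^n\le C(\mathcal E^0e^{-2\kappa t_n}+h^2)$. Then (3.4) gives

$$\mathcal E^n\le C(\mathcal E^0e^{-\kappa't_n}+h^2)\qquad\text{for every }\kappa'<\min(2\kappa,2\beta).$$

Finitely many repetitions reach any exponent below $2\beta$. Since $\beta$ ranges over an open interval, (3.1) follows. ∎

## 4. THE FORCE EXERTED BY THE OBSTACLE

The error fails to satisfy the homogeneous Dirichlet problem on $\Omega_+$ for two reasons: the reaction may act inside $\Omega_+$, and the iterate may be positive on $\Gamma$. We estimate the two effects together.

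For a Lipschitz function $\psi$ vanishing on $\Gamma$, put

$$\sigma_\psi=\Delta_h(1_{\{s>0\}}\psi)-1_{\{s>0\}}\Delta_h\psi. \tag{4.1}$$

At a node in $\Lambda$, this is $h^{-2}$ times the sum of $\psi$ over the neighbours in $\Omega_+$. At a node in $\Omega_+$, it is $-h^{-2}$ times the sum over the neighbours in $\Lambda$. Thus $\sigma=\sigma_s$ satisfies

$$0\le\sigma\le Ch^{-1}1_\Sigma,\qquad|\sigma_\psi|\le\operatorname{Lip}(\psi)\,\sigma,\qquad\langle\sigma,u\rangle\le Ch^2. \tag{4.2}$$

With $s_+=\max(s,0)$, define the nonnegative quantity

$$F^n=\langle\mu^n,s_+\rangle+\langle\sigma,U^n\rangle .$$

**Theorem 4.1.** *Suppose that $\alpha$ is bounded and $0<t_{m'}-t_m\le1$. Then*

$$\tau\sum_{m\le n<m'}F^n\le C\big(\mathcal E^m+h^{3/2}\big). \tag{4.3}$$

**Proof:** We use a discrete version of Rellich's multiplier [9]. All sums over $n$ have the range $m\le n<m'$, and we write $\mathcal E=\mathcal E^m$.

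Summing (2.9) and using (2.7) and (2.10) gives

$$\tau\sum\langle\mu^n,u\rangle\le C\mathcal E. \tag{4.4}$$

Direct substitution shows that

$$Le^n=\frac{q^{n+1}-q^n}{\tau}+2\alpha d^n-\tfrac12\Delta_hv^n. \tag{4.5}$$

Hence every fixed mesh function $\theta$ satisfies

$$\Big|\tau\sum\langle Le^n,\theta\rangle\Big|\le C\,W(\theta)^{1/2}\mathcal E^{1/2}. \tag{4.6}$$

Choose a smooth vector field $\xi$, equal to $\nabla s$ near $\Gamma$ and compactly supported in $\Omega\cap\{f<0\}$. Let $D_1,D_2$ be the central difference quotients, and put

$$Z=\tfrac12\sum_{j=1}^2(\xi_jD_j+D_j\xi_j).$$

This operator is skew-symmetric and interchanges the two colours. We first bound two sums involving $Z$, and then show that their difference controls $F^n$.

*Step 1.* We claim that

$$\Big|\tau\sum\langle Le^n,Ze^n\rangle\Big|\le C\mathcal E. \tag{4.7}$$

Taylor's formula gives

$$\|[B,\xi_j]w\|\le Ch^2(\|D_1w\|+\|D_2w\|+\|w\|).$$

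Since $B$ commutes with $D_j$ near the support of $\xi$,

$$2\langle Bw,Zw\rangle=-\sum_j\langle[B,\xi_j]w,D_jw\rangle .$$

The functions $D_je^n$ and $D_je^{n-1}$ have disjoint supports, and their sum is $D_jv^n$. Therefore, for $w=e^n$ and for $w=e^{n-1}$,

$$\|Zw\|^2\le CW^n,\qquad|\langle Bw,Zw\rangle|\le Ch^2W^n .$$

It follows that

$$Q^n:=\tau^{-1}\langle e^n,Ze^{n-1}\rangle=\langle q^n,Ze^{n-1}\rangle+\tau^{-1}\langle Be^{n-1},Ze^{n-1}\rangle=O(W^n).$$

Finally,

$$\langle Le^n,Ze^n\rangle=\frac{Q^{n+1}-Q^n}\tau-\frac2{\tau^2}\langle Be^n,Ze^n\rangle+2\alpha\langle d^n,Ze^n\rangle ,$$

and summation proves (4.7).

*Step 2.* We claim that

$$\tau\sum|\langle\mu^n,ZU^n\rangle|\le C(\mathcal E+h^{3/2}). \tag{4.8}$$

Choose $\chi\in C_c^\infty(\Omega\cap\{f<0\})$ with $0\le\chi\le1$ and $\chi=1$ near the support of $\xi$. Since $U^n\ge0$, we have $|ZU^n|\le Ch^{-1}\chi BU^n$. Where $\chi\mu^n>0$ we have $U^{n+1}=0$, so (2.5) reads

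$$2BU^n=(1-\alpha\tau)U^{n-1}-\tau^2(\mu^n+f).$$

Consequently

$$|\langle\mu^n,ZU^n\rangle|\le Ch^{-1}\big(\mathcal D^n-\tau^2\langle\chi\mu^n,\mu^n+f\rangle\big). \tag{4.9}$$

The number $-\mu(\mu+f)$ is bounded above by each of $-f\mu$, $f(\mu+f)$ and $f^2/4$. Use the first bound on $\Omega_+$ and the second on $\Lambda$, taking a convex combination with the third where $|s|<\sqrt h$. With

$$\theta=\chi|f|\max\{-1,\min(1,s/\sqrt h)\},$$

the result is

$$-\chi\mu^n(\mu^n+f)\le\theta\,(\mu^n-1_{n+1}r_0)+C1_{\{|s|<\sqrt h\}} .$$

We have $W(\theta)\le Ch^{-1/2}$. Thus (2.1), (2.5) and (4.6) give

$$-\tau\sum\langle\chi\mu^n,\mu^n+f\rangle\le C\big(h^{-1/4}\mathcal E^{1/2}+h^{1/2}\big).$$

By (4.9) and (2.10), the left side of (4.8) is at most $C(\mathcal E+h^{3/4}\mathcal E^{1/2}+h^{3/2})$. This proves (4.8).

*Step 3.* Let $\tilde u$ be a smooth extension of $u|_{\Omega_+}$, and put

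$$\tilde\varphi=\xi\cdot\nabla\tilde u+\tfrac12(\operatorname{div}\xi)\tilde u,\qquad\varphi=1_{\{s>0\}}\tilde\varphi,\qquad\zeta=Zu-\varphi .$$

On $\Gamma$, the function $\tilde\varphi$ vanishes and has normal derivative $-f>0$. Hence

$$\varphi+Cu\ge cs_+,\qquad\sigma_{\tilde\varphi}\ge c\sigma. \tag{4.10}$$

Since $u\in C^{1,1}$, we have $\zeta=O(h)$ and $\Delta_h\zeta=O(h^{-1})$ everywhere. Where $s>3h$, each of $\zeta$, $\Delta_h\zeta$ and $Zr$ is $O(h^2)$. Where $s<-3h$, both $\zeta$ and $\Delta_h\zeta$ vanish. In particular, $\langle|r|,|\zeta|\rangle\le Ch^2$.

On the support of $\mu^n$ we have $ZU^n=Ze^n+\varphi+\zeta$. Therefore (2.5) gives

$$\langle\mu^n,ZU^n\rangle=\langle Le^n,Ze^n\rangle-\langle e^n,Zr\rangle+\langle\mu^n,\varphi\rangle+\langle Le^n,\zeta\rangle+O(h^2). \tag{4.11}$$

By (4.5),

$$\tau\sum\langle Le^n,\zeta\rangle=-\tau\sum\langle e^n,\Delta_h\zeta\rangle+O(\mathcal E). \tag{4.12}$$

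Indeed, the terms in $q$ and $d$ are $O(h\mathcal E^{1/2})$. Replacing $v^n/2$ by $e^n$ produces two end terms of the form $\frac\tau2\langle e^l,\Delta_h\zeta\rangle$, and these are $O(\mathcal E)$ by (2.2).

From the definitions of $r$ and $\zeta$,

$$-Zr-\Delta_h\zeta=\sigma_{\tilde\varphi}+g,\qquad g=[Z,\Delta_h]u+Zf+1_{\{s>0\}}\Delta_h\tilde\varphi .$$

The commutator contains only difference quotients of $u$ of order at most two, with bounded coefficients. Thus $g$ is bounded. Where $s>3h$, the first equality shows that $g=O(h^2)$. By (2.2), $|\langle e^n,g\rangle|\le C\mathcal E$.

Combining this with (4.2), (4.7), (4.8), (4.11) and (4.12), we find

$$\tau\sum\big(\langle\mu^n,\varphi\rangle+\langle\sigma_{\tilde\varphi},U^n\rangle\big)\le C(\mathcal E+h^{3/2}).$$

The theorem follows from (4.4) and (4.10). ∎

## 5. THE RATE OF CONVERGENCE

For a scalar sequence put

$$\ell c^n=\tau^{-2}\big[(1+\alpha\tau)c^{n+1}-2c^n+(1-\alpha\tau)c^{n-1}\big].$$

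**Lemma 5.1.** *Let $\alpha\to a\in(0,\infty)$, $0<\gamma<\gamma(a)$ and $\lambda\le\nu\le h^{-2/3}$. If $\ell c^n+\nu c^n=g^n$ for $n>m$, then for $n\ge m$, uniformly in $\nu$,*

$$|c^n|\le Ce^{-\gamma(t_n-t_m)}\Big(|c^m|+\frac{|c^{m+1}-c^m|}{\tau\sqrt\nu}\Big)+\frac{C\tau}{\sqrt\nu}\sum_{m<l<n}e^{-\gamma(t_n-t_l)}|g^l| .$$

**Proof:** The homogeneous equation has the solutions $\rho^n\cos n\vartheta$ and $\rho^n\sin n\vartheta/\sin\vartheta$, where

$$\rho=\Big(\frac{1-\alpha\tau}{1+\alpha\tau}\Big)^{1/2}\le e^{-\alpha\tau},\qquad\cos\vartheta=\frac{1-\nu\tau^2/2}{\sqrt{1-\alpha^2\tau^2}}=1-\tfrac12(\nu-\alpha^2)\tau^2+O(\nu\tau^4).$$

If $\nu\ge2a^2$, then $\vartheta$ is real and $|\sin\vartheta|\ge c\tau\sqrt\nu$. Otherwise $|\operatorname{Im}\vartheta|\le\tau(a-\gamma(a)+o(1))$, and we use $|\sin n\vartheta/\sin\vartheta|\le ne^{n|\operatorname{Im}\vartheta|}$.

In both cases the two solutions are bounded by $Ce^{-\gamma t_n}$ and $Ce^{-\gamma t_n}/(\tau\sqrt\nu)$ respectively. Variation of constants gives the result. ∎

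We now derive equations for the modes of the error. Let $\psi$ be a combination of Dirichlet eigenfunctions of $\Omega_+$ with eigenvalues at most $K^2$, normalized by $\|\psi\|_{L^2}=1$.

Reflection in the sides of $\Omega$ turns $\Omega_+$ into a smooth domain in a flat torus, to which $\psi$ extends oddly. Elliptic regularity therefore gives $\|\psi\|_{H^j}\le CK^j$. The two-dimensional inequality $\|w\|_\infty^2\le C\|w\|_{L^2}\|w\|_{H^2}$ then yields

$$\|\psi\|_{C^j(\overline\Omega_+)}\le CK^{j+1},\qquad0\le j\le4. \tag{5.1}$$

Let $\tilde\psi$ be an extension across $\Gamma$ with the same bounds. In inner products, $\psi$ and its classical Laplacian $\Delta\psi$ are extended by zero to $\Lambda$. By (2.5) and (4.1),

$$\ell\langle e^n,\psi\rangle-\langle e^n,\Delta\psi\rangle=R^n(\psi),$$

where

$$R^n(\psi)=\langle\mu^n-1_{n+1}r,\psi\rangle+\langle e^n,\sigma_{\tilde\psi}\rangle+\langle e^n,1_{\{s>0\}}(\Delta_h-\Delta)\tilde\psi\rangle .$$

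Adding two consecutive equations gives

$$\ell\langle v^n,\psi\rangle-\langle v^n,\Delta\psi\rangle=R^n(\psi)+R^{n-1}(\psi),\qquad n\ge1. \tag{5.2}$$

Since $|\psi|\le CK^2s_+$ and $\langle|r|,s_+\rangle\le Ch^2$, it follows from (4.2) and (5.1) that

$$|R^n(\psi)|\le CK^2(F^n+h^2)+Ch^2K^5(\mathcal E^n)^{1/2}. \tag{5.3}$$

**Theorem 5.2.** *Assume Hypothesis H. Let $\alpha\to a\in(0,\infty)$ and $0<\gamma<\gamma(a)$. There are $C$ and $h_0$ such that, for $h<h_0$ and every admissible starting vector, Algorithm 1 satisfies*

$$\|x^{(k)}-x\|\le C\big(e^{-\sqrt2\,\gamma hk}+h\big),\qquad k\ge0. \tag{5.4}$$

**Proof:** Theorem 3.1 applies with $\beta=2\gamma/3$, so that

$$\mathcal E^n\le C(e^{-4\gamma t_n/3}+h^2). \tag{5.5}$$

For $K=1,2,4,\dots$, let $\Pi_K$ be the orthogonal projection in $L^2(\Omega)$ onto the eigenfunctions of $\Omega_+$ with eigenvalues in $(K^2/4,K^2]$. These ranges cover the spectrum, because $\lambda>2\pi^2$.

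We first estimate the high modes. By Nash's inequality in two dimensions and (2.2),

$$\|\bar v^n\|_{L^2(\Lambda)}^2\le C\|\bar v^n\|_{L^1(\Lambda)}\|\bar v^n\|_{H^1(\Lambda)}\le C(\mathcal E^n)^{3/2}.$$

Extend $\bar v^n|_\Lambda$ to a compactly supported function in $\Omega$ by reflection in $\Gamma$ and a fixed cutoff. This operation is bounded in both $L^2$ and $H^1$. The difference between $\bar v^n$ and the extension lies in $H_0^1(\Omega_+)$, with norm at most $C(\mathcal E^n)^{1/2}$. Hence

$$\Big\|\bar v^n-\sum_{K'\le K}\Pi_{K'}\bar v^n\Big\|_{L^2(\Omega)}\le C\big(K^{-1}(\mathcal E^n)^{1/2}+(\mathcal E^n)^{3/4}\big). \tag{5.6}$$

Next fix $K\ge2$ with $K^3\le1/h$. Let $\psi_j$ be orthonormal eigenfunctions spanning the range of $\Pi_K$, and put

$$w_K^n=\sum_j\langle v^n,\psi_j\rangle\psi_j .$$

Each nodal basis function has integral $h^2$. By (5.1), a normalized $\psi$ in the range of $\Pi_K$ has Lipschitz constant at most $CK^2$, and so has discrete norm $\|\psi\|\le C$. By duality,

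$$\|w_K^n-\Pi_K\bar v^n\|_{L^2}\le ChK^2(\mathcal E^n)^{1/2},\qquad\|w_K^{n+1}-w_K^n\|_{L^2}\le C\tau(\mathcal E^n)^{1/2}. \tag{5.7}$$

We follow this block of modes from the first index $m$ for which $e^{\gamma t_m}\ge K^3$. For $n\ge m$, (5.5) gives $\mathcal E^n\le CK^{-4}$. Thus, by (5.6) and (5.7),

$$\|w_K^m\|_{L^2}+\frac{\|w_K^{m+1}-w_K^m\|_{L^2}}{\tau K}\le CK^{-3}\le Ce^{-\gamma t_m}.$$

Apply Lemma 5.1 to (5.2) for each $\psi_j$. Minkowski's inequality and (5.3) give, for $n\ge m$,

$$\|w_K^n\|_{L^2}\le Ce^{-\gamma t_n}+C\tau\sum_{m\le l<n}e^{-\gamma(t_n-t_l)}\big(KF^l+h^2K^2\big).$$

Divide the sum into consecutive groups of at most $\lfloor1/\tau\rfloor$ terms, and use Theorem 4.1 and (5.5) on each. Since $Ke^{-\gamma t_m/3}\le1$, we obtain

$$\|w_K^n\|_{L^2}\le C\big(e^{-\gamma t_n}+Ke^{-\gamma t_m/3}e^{-\gamma t_n}+Kh^{3/2}\big)\le C\big(e^{-\gamma t_n}+Kh^{3/2}\big). \tag{5.8}$$

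Finally, given $n$, let $K_*$ be the largest power of two with $K_*^3\le\min(e^{\gamma t_n},1/h)$. There are at most $C(1+t_n)$ blocks with $K\le K_*$, and (5.8) applies to each. Since $hK_*^2\le K_*^{-1}$, (5.6) and (5.7) give

$$\|v^n\|\le C\big((1+t_n)e^{-\gamma t_n}+h^{7/6}+K_*^{-1}(\mathcal E^n)^{1/2}+(\mathcal E^n)^{3/4}\big).$$

We have $K_*^{-1}\le2(e^{-\gamma t_n/3}+h^{1/3})$. By (5.5), the last two terms are therefore at most $C(e^{-\gamma t_n}+h)$. The factor $1+t_n$ is removed by running the proof with a slightly larger $\gamma$. As $\|x-u\|\le Ch$ and $t_{2k}=\sqrt2hk$, (5.4) follows. ∎

The exponent $\gamma(a)$ cannot be improved.

**Theorem 5.3.** *Assume Hypothesis H and let $\alpha\to a\in[0,\infty]$. There is $c>0$ such that, for each $T\ge0$, some admissible starting vectors satisfy*

$$\liminf_{h\to0}\ \max_{T\le\sqrt2hk\le T+1}\|x^{(k)}-x\|\ge
\begin{cases}
c\,e^{-\gamma(a)T},&0<a<\infty,\\
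c/(T+2),&a=0,\\
c,&a=\infty.
\end{cases}$$

**Proof:** Let $\psi\ge0$ be a normalized first eigenfunction of $\Omega_+$, and take $x^{(0)}=u+\varepsilon\psi$. For small $\varepsilon>0$ this vector is admissible, and $\mathcal E^0\le C(\varepsilon^2+h^2)$.

If $a=\infty$, then (2.10) gives

$$\|v^n-v^0\|\le2\tau\sum_{l<n}\|d^l\|\le C(t_n/\alpha)^{1/2}.$$

This tends to zero for bounded $t_n$, which proves the assertion.

Now let $a<\infty$, and put $c^n=\langle v^n,\psi\rangle$. Then $c^0\to\varepsilon$ and $|c^{n+1}-c^n|\le C\tau$. By (2.4), $|z^1-z^0|\le\tau^2|\Delta_hx^{(0)}+f|$, and by (4.1) and (4.2) the last factor is bounded in $L^1$. Hence $(c^1-c^0)/\tau\to0$.

By (5.3) and Theorem 4.1, the measures $\tau\sum_{n\ge1}(R^n(\psi)+R^{n-1}(\psi))\delta_{t_n}$ have locally bounded variation, uniformly in $h$. Every sequence $h\to0$ thus has a subsequence along which we can pass to the limit in (5.2). The interpolants of $c^n$ converge locally uniformly to a Lipschitz function $\phi$ satisfying

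$$\phi''+2a\phi'+\lambda\phi=R,\qquad\phi(0)=\varepsilon,\qquad\phi'(0-)=0,$$

where $R$ is a measure on $[0,\infty)$.

If $a>0$, we may choose $\beta$ in Theorem 3.1 with $2\beta>\gamma(a)$, because $\gamma(a)\le a$. Then

$$|R|([t,t+1])\le C\varepsilon^2e^{-2\beta t}.$$

If $a=0$, the same bound holds with $\beta=0$, by (2.10).

Let $\kappa$ be a root of $\kappa^2+2a\kappa+\lambda=0$ with real part $-\gamma(a)$. Then $|\kappa+2a|\ge\sqrt\lambda$, and $w=\phi'+(\kappa+2a)\phi$ satisfies $w'=\kappa w+R$. For almost every $t\le T+1$,

$$|e^{-\kappa t}w(t)-(\kappa+2a)\varepsilon|\le
\begin{cases}C\varepsilon^2,&a>0,\\ C\varepsilon^2(T+2),&a=0.\end{cases}$$

Choose $\varepsilon$ so that the right side is at most $\frac12\varepsilon\sqrt\lambda$. It is a small constant if $a>0$, and a small multiple of $1/(T+2)$ if $a=0$.

Integrate $e^{-\kappa t}w(t)$ against $\eta(t-T)$, where $\eta\in C_c^\infty(0,1)$ is nonnegative with integral one. Integration by parts gives

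$$\tfrac12\varepsilon\sqrt\lambda\le Ce^{\gamma(a)T}\max_{[T,T+1]}|\phi| .$$

Since $|c^{2k}|\le C(\|x^{(k)}-x\|+h)$, the theorem follows. ∎

## 6. THE OPTIMUM RELAXATION PARAMETER

Let $k_h(\delta)$ be the least $k$ such that $\|x^{(l)}-x\|\le\delta$ for all $l\ge k$ and all admissible starting vectors. Put $\gamma(\infty)=0$ and $1/0=\infty$.

**Theorem 6.1.** *Assume Hypothesis H and let $\alpha\to a\in[0,\infty]$. For Algorithm 1,*

$$\lim_{\delta\to0}\liminf_{h\to0}\frac{h\,k_h(\delta)}{\log(1/\delta)}=\lim_{\delta\to0}\limsup_{h\to0}\frac{h\,k_h(\delta)}{\log(1/\delta)}=\frac1{\sqrt2\,\gamma(a)} . \tag{6.1}$$

*The least possible value is $1/\sqrt{2\lambda}$. It is attained if and only if*

$$\omega=2-\sqrt{2\lambda}\,h+o(h). \tag{6.2}$$

**Proof:** Theorem 5.2 gives the upper bound in (6.1), and Theorem 5.3 gives the lower bound. The function $\gamma(a)$ has its only maximum at $a=\sqrt\lambda$, where it equals $\sqrt\lambda$. By (1.3), this value of $a$ is equivalent to (6.2). ∎

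For any choice of $\omega(h)\in(0,2)$, every sequence $h\to0$ has a subsequence on which $\alpha$ converges in $[0,\infty]$. Thus no parameter that is held fixed during the iteration does better than (6.2).

We next compare (6.2) with the formula in [5]. The localization of the discrete free boundary in the proof is the standard maximum principle argument; compare Brezzi and Caffarelli [3].

**Theorem 6.2.** *Under Hypothesis H, the parameter $\omega_b(A(X))$ satisfies (6.2), whether or not the solution of Problem 1 is strictly complementary.*

**Proof:** Summing differences along a mesh line and using Lemma 2.1, we get $\max|x-u|\le C\sqrt h$. Hence $X$ eventually contains all nodes of any compact subset of $\Omega_+$.

Suppose that a node $i\in X$ is the centre of a disc of radius $2\varrho$ contained in $\Lambda$. Put $c_0=\frac14\min_\Lambda|f|$. The function $x_j-c_0|j-i|^2$ is discretely subharmonic at the nodes of $X$ in this disc. It is positive at $i$ and nonpositive at the nodes of the disc outside $X$. By the maximum principle, $x_j>c_0\varrho^2$ at some node with $\varrho\le|j-i|\le\varrho+h$. Since $u=0$ there, this is impossible for fixed $\varrho$ and small $h$. Thus $X$ eventually avoids each compact subset of the interior of $\Lambda$.

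Let $\lambda_h$ be the least eigenvalue of $A(X)$. Test functions in $C_c^\infty(\Omega_+)$ give $\limsup\lambda_h\le\lambda$. The compactness argument of Lemma 2.2 gives $\liminf\lambda_h\ge\lambda$.

Young's formula [10, 11] states that $\omega_b=2/(1+\sqrt{1-\rho_J^2})$, where $\rho_J$ is the spectral radius of the Jacobi matrix. Here $\rho_J=1-\tau^2\lambda_h/2$, so $\alpha\to\sqrt\lambda$. ∎

Because $X$ is unknown, [5] suggests using $\omega_b(A)$ in practice. In the present setting that choice has $a=\sqrt2\,\pi<\sqrt\lambda$. By (6.1), it multiplies the number of sweeps by $\sqrt{\lambda/(2\pi^2)}$. This factor is arbitrarily large when $\Omega_+$ is thin.

The upper bound also holds, in averaged form, for other orderings. Recall that an ordering is *consistent* if there is an integer function $\nu$ on the nodes with $\nu(j)=\nu(i)+1$ whenever $i$ precedes its neighbour $j$. The row-by-row ordering is an example.

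**Theorem 6.3.** *Under the assumptions of Theorem 5.2, projected S.O.R. in any consistent ordering satisfies*

$$\Big(\frac1N\sum_{l=k}^{k+N-1}\|x^{(l)}-x\|^2\Big)^{1/2}\le C\big(e^{-\sqrt2\,\gamma hk}+h\big).$$

**Proof:** Normalize $\nu$ so that $0\le\nu\le2N$, and give the value $x_i^{(l)}$ the label $2l+\nu(i)$. A value with label $n$ is computed from label $n-2$ at the same node and label $n-1$ at its neighbours. The relaxations may therefore be performed in order of increasing label without changing any value.

No single relaxation increases $E$ [5, (3.12)]. This proves the assertion for $k<N$. It also shows that, once all labels up to $2N$ have been treated, what remains is a red–black iteration with $\mathcal E^0\le C$.

For $k\ge N$, the values in the sum have labels between $2k$ and $2k+4N$, and each pair of node and label occurs at most once. Summing the bounds for $\|v^n\|^2$ from the proof of Theorem 5.2 gives the result. ∎

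These results concern fine meshes and errors down to order $h$. They do not decide Conjecture 4.4 of [5], which concerns $k\to\infty$ for a fixed matrix. Nor do they cover singular free boundaries, free boundaries that meet $\partial\Omega$, or three dimensions. In the energy norm we have proved only the exponents below $\min(\gamma(a),2a/3)$.
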